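# A SEMISMOOTH LEAST SQUARES METHOD OF POLYNOMIAL ITERATION COMPLEXITY FOR COLUMN SUFFICIENT LINEAR COMPLEMENTARITY PROBLEMS WITH BOUNDED SUBDETERMINANTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Petra append gap equations to the Fischer-Burmeister reformulation of a complementarity problem and solve the overdetermined system by an inexact Levenberg-Marquardt method. We modify their gap function and their damping term. For linear complementarity problems with a column sufficient matrix, every iteration of the resulting method reduces the merit function by an explicit factor until a prescribed tolerance is reached. The rate depends polynomially on the dimension and the circuit imbalance of the matrix, while the right-hand side, the iterate and the tolerance enter only through a logarithm. The method has such a rate for all right-hand sides if and only if the matrix is column sufficient. After artificial upper bounds are added, integer problems in this class with polynomially bounded subdeterminants require polynomially many least squares solves. This covers minimum-cost flow, all totally unimodular linear programs with integer data, and matrices of infinite handicap. Quadratic convergence to R-regular solutions is retained.

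**Keywords:** Linear complementarity problems; Nonlinear least squares reformulation; Semismooth functions; Levenberg-Marquardt method; Column sufficient matrices; Circuit imbalance; Iteration complexity

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, put $F(x):=Mx+q$. The linear complementarity problem asks for a vector $x$ with

$$x_i\ge0,\quad F_i(x)\ge0,\quad x_iF_i(x)=0\qquad\forall i=1,\dots,n.\tag{1}$$

We measure the error of a point by the natural residual $\rho(x):=\max_i|\min\{x_i,F_i(x)\}|$.

Semismooth methods turn (1) into nonsmooth equations, usually through the Fischer-Burmeister function [11], and reduce the squared residual by Newton-type steps [5, 9, 10]. They accept any starting point and follow no path. Kanzow and Petra [14] added $n$ redundant equations that act on the complementarity gap; a related product term occurs in [1]. In [15], they allowed inexact solutions of the least squares subproblems. They proved stationarity of accumulation points and quadratic convergence to R-regular solutions, and they observed that the gap equations improve robustness. Their theory does not say how long it takes to get near a solution, or what a gap term can contribute on the way.

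For semismooth Levenberg-Marquardt methods, Ueda and Yamashita [22] obtained an $O(\varepsilon^{-2})$ bound for approximate stationarity, and an $O(\log\varepsilon^{-1})$ bound under regularity assumptions such as the uniform P-property. Neither gives a polynomial bound for linear programs.

Polynomial bounds are known for other kinds of methods. Interior-point methods are polynomial in the input size and the handicap of $M$ [16], with recent improvements in [7, 17]. The handicap is finite exactly when $M$ is both row and column sufficient [23]. A path-following smoothing method is polynomial for symmetric cone programs [4]. Among first-order methods, Hinder's bound [13] for totally unimodular linear programs is pseudopolynomial. The closest result to ours is due to Cole, Hertrich, Tao and Végh [2]. They solve linear programs in time polynomial in a circuit imbalance measure and logarithmic in the remaining data, using an outer loop that rounds costs and fixes variables. The aim of making complexity depend essentially on the matrix alone goes back to [20, 24].

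We obtain a bound of this kind by Armijo descent on one fixed semismooth least squares problem. Recall that $M$ is *column sufficient* if

$$d_i(Md)_i\le0\ \ \forall i\quad\Longrightarrow\quad d_i(Md)_i=0\ \ \forall i.$$

Equivalently, the solution set of (1) is convex for every $q$, see [3]. Our results are as follows.

- Let $M$ be column sufficient with circuit imbalance $\kappa$. Every iteration from a point with $\rho(x)\ge\varepsilon$ multiplies the merit function by at most $1-c/(n^5\kappa^4\ell^4)$, where $\ell$ is the logarithm of the size of $(x,F(x))$ relative to $\varepsilon$ (Theorem 3.4). No regularity, strict complementarity or interior point is assumed.
- For every other matrix, the method has no such rate, whatever constant and power of $\ell$ are allowed (Theorem 3.5).
- With artificial upper bounds, integer column sufficient problems with polynomially bounded $\kappa$ need polynomially many iterations. The last iterate decides solvability and, if there is a solution, identifies a complementary face containing one (Theorem 4.2).

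We know of no earlier polynomial bound for a semismooth merit function method on a class containing minimum-cost flow. We also know of none, for any method, on the class of all column sufficient integer matrices with bounded subdeterminants. For linear programs, our exponents are larger than those of interior-point methods. All bounds count iterations in exact arithmetic, and they concern our modified method, not the original one from [15].

The main difficulty is that the residual can stay constant along very long segments, on which the usual merit functions are almost flat. Our gap function tilts these plateaus. At a nearly stationary point, a theorem of the alternative then supplies a direction along which all affected components are tilted the same way.

Section 2 presents the reformulation and the algorithm. Section 3 contains the convergence analysis, and Section 4 derives the complexity bounds. Section 5 lists some open points.

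Notation: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and the same symbols denote the induced matrix norms. We write $\|d\|_B^2:=d^TBd$, and $\partial$ is Clarke's generalized gradient. For $y\in\mathbb R^{2n}$, we call $y_{[i]}:=(y_i,y_{n+i})$ the $i$th *pair*, and $j'$ denotes the position paired with position $j$. We put

$$Z:=\begin{pmatrix}I\\M\end{pmatrix},\qquad z(x):=(x,F(x)),\qquad\mathcal L:=\{Zd\mid d\in\mathbb R^n\},$$

so that $\mathcal L^\perp=\{(u,v)\mid u+M^Tv=0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters $\lambda,\beta,\sigma$ of the method, and never on $n$, $M$, $q$ or $\varepsilon$.

## 2 Reformulation and Algorithm

Fix a weight $\lambda\in(0,1)$ and a tolerance $\varepsilon>0$. For $(a,b)\in\mathbb R^2$ and $r:=\sqrt{a^2+b^2}$, let

$$\phi(a,b):=r-a-b,\qquad\chi(r):=\frac1{\log(\mathrm e+r/\varepsilon)},\qquad\phi_G:=2|\phi|+\chi(r)\,\phi.\tag{2}$$

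Here $\phi$ is the Fischer-Burmeister function, and $\phi_G$ replaces the gap function $a_+b_+$ of [14, 15]. In the positive quadrant,

$$\phi_G=(2-\chi)|\phi|=(2-\chi)\frac{2ab}{r+a+b}$$

is a normalized gap whose weight increases slowly with $r$. Elsewhere, $\phi_G=(2+\chi)|\phi|$ has a slowly decreasing weight. Problem (1) is equivalent to the overdetermined system $\Phi(x)=0$, where

$$\Phi(x):=\begin{pmatrix}\lambda\,\phi(x_i,F_i(x)),\quad i=1,\dots,n\\(1-\lambda)\,\phi_G(x_i,F_i(x)),\quad i=1,\dots,n\end{pmatrix}.$$

The merit function is

$$\Psi(x):=\tfrac12\|\Phi(x)\|^2=\sum_{i=1}^n\psi(x_i,F_i(x)),\qquad\psi:=\tfrac12\lambda^2\phi^2+\tfrac12(1-\lambda)^2\phi_G^2.$$

The functions $\phi,\phi_G,\psi$ are symmetric, so we state their properties for $a\ge b$. Subscripts $a$ and $b$ denote partial derivatives.

**Lemma 2.1** *The function $\psi$ is continuously differentiable, and $\phi,\phi_G,\nabla\psi$ are Lipschitz on $\mathbb R^2$ with constant $C$. For $(a,b)\ne0$ with $a\ge b$, the following hold.*

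*(a) $\frac25|b|\le\sqrt{2\psi}\le11|b|$.*

*(b) Both $\psi_a$ and $\psi_b$ have the sign of $b$, and*

$$c|b|\le|\psi_b|\le C|b|,\qquad c\,\frac{\chi(r)^2\,b^2}{\varepsilon+r}\le|\psi_a|\le C\frac{b^2}r.$$

*(c) $|\phi_b|\ge\frac14$, and every $(p_1,p_2)\in\partial\phi(a,b)\cup\partial\phi_G(a,b)$ satisfies $|p_1|\le C|b|/r$ and $|p_2|\le C$.*

*(d) If $b\ne0$, then $|\xi^T\nabla^2\psi(a,b)\xi|\le C\big((b/r)^2\xi_1^2+\xi_2^2\big)$ for all $\xi\in\mathbb R^2$.*

**Proof.** Tseng's inequality [21] states that

$$(2-\sqrt2)|\min\{a,b\}|\le|\phi(a,b)|\le(2+\sqrt2)|\min\{a,b\}|.$$

We have $2\psi=w\phi^2$ with $w:=\lambda^2+(1-\lambda)^2(2\pm\chi)^2\in[\frac12,9]$, where the upper sign applies for $b<0$ and the lower sign for $b\ge0$. This gives (a).

Next, $\chi'=-\chi^2/(\mathrm e\varepsilon+r)$ and $r^2|\chi''|\le3$. With $u:=1/\chi\ge1$, we also have

$$r|\chi'|=\frac{1-\mathrm e^{1-u}}{u^2}\le\frac{u-1}{u^2}\le\frac14.\tag{3}$$

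Since $a\ge b$, we have $|\phi_b|=1-b/r\in[\frac14,2]$ and $|\phi_a|=1-a/r\le4b^2/r^2$. For the last estimate, use $1-a/r\le1-a^2/r^2$ if $a\ge0$, and $2b^2\ge r^2$ if $a<0$. Moreover,

$$\phi_{aa}=b^2/r^3,\qquad\phi_{ab}=-ab/r^3,\qquad\phi_{bb}=a^2/r^3.$$

The first and second partial derivatives of $\chi(r)$ are bounded by $C/r$ and $C/r^2$, respectively. By the product rule, each of the functions $h=\phi$ and $h=(\chi\pm2)\phi$ satisfies

$$|h|\le C|b|,\quad|h_a|\le\frac{C|b|}r,\quad|h_b|\le C,\quad|h_{aa}|\le\frac{C|b|}{r^2},\quad|h_{ab}|+|h_{bb}|\le\frac Cr.$$

Since $\phi_G=\max\{(\chi+2)\phi,(\chi-2)\phi\}$, we obtain (c) and the Lipschitz property of $\phi$ and $\phi_G$. The identity $\nabla^2(h^2/2)=\nabla h\nabla h^T+h\nabla^2h$ gives (d). Thus $\psi$ is smooth with bounded Hessian away from the two nonnegative half-axes. On these half-axes, $\psi$ has gradient zero by (a), and $\nabla\psi$ is continuous because $\|\nabla\psi\|\le C|b|$. Hence $\nabla\psi$ is Lipschitz.

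To prove (b), let $b\ne0$ and put $P:=w|\phi|$ and $Q:=(1-\lambda)^2(2\pm\chi)|\chi'|\phi^2$. Differentiation yields

$$\psi_a=\operatorname{sign}(b)\Big(Q+(P-Q)\big(1-\tfrac ar\big)\Big),\qquad\psi_b=\operatorname{sign}(b)\Big(Q+(P-Q)\big(1-\tfrac br\big)\Big).$$

By (3) and $|\phi|\le4r$, we have $0<Q\le P$. Therefore the signs are as stated, $|\psi_a|\ge Q$ and $|\psi_b|\ge P/4$. These are the lower bounds in (b). The upper bounds follow from the estimates for $h$. □

Let $\mathcal H(x)$ be the set of all $2n\times n$ matrices $H$ of the form

$$(Hd)_i=\lambda\,p_i^T(Zd)_{[i]},\qquad(Hd)_{n+i}=(1-\lambda)\,\tilde p_i^T(Zd)_{[i]},$$

with $p_i\in\partial\phi(z(x)_{[i]})$ and $\tilde p_i\in\partial\phi_G(z(x)_{[i]})$. Then $\nabla\Psi(x)=H^T\Phi(x)$ for every $H\in\mathcal H(x)$. For $\rho(x)>0$, define

$$r_i(x):=\|z(x)_{[i]}\|,\qquad\theta_i(x):=\frac{\rho(x)}{\rho(x)+r_i(x)},\qquad\ell(x):=\log\Big(\mathrm e+\frac{\max_ir_i(x)}\varepsilon\Big).$$

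Let $\Theta(x)$ be the diagonal $2n\times2n$ matrix with entry $\theta_i(x)$ at both positions of pair $i$. It measures the change of each pair relative to its size, an idea borrowed from Dikin's affine scaling [6].

**Algorithm 2.2** (Inexact Levenberg-Marquardt Method with Logarithmic Gap Reduction)

(S.0) Select $\lambda,\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\varepsilon>0$ and $x^0\in\mathbb R^n$, and put $k:=0$.

(S.1) If $\rho(x^k)=0$, terminate.

(S.2) Select $H_k\in\mathcal H(x^k)$ and $\alpha_k\in[0,\frac12]$. Put $\nu_k:=\min\{1,\rho(x^k)/\varepsilon\}$ and

$$B_k:=H_k^TH_k+\nu_kZ^T\Theta(x^k)^2Z.$$

Compute an approximation $d^k$ to $\bar d^k:=-B_k^{-1}\nabla\Psi(x^k)$ with

$$\|d^k-\bar d^k\|_{B_k}\le\alpha_k\|\bar d^k\|_{B_k}.\tag{4}$$

(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\Psi(x^k+td^k)\le\Psi(x^k)+\sigma t\nabla\Psi(x^k)^Td^k$.

(S.4) Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

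The vector $\bar d^k$ minimizes $\|H_kd+\Phi(x^k)\|^2+\nu_k\|\Theta(x^k)Zd\|^2$. As in [15], one can apply LSQR [18] with any right preconditioner, using $M$ only through products with $M$ and $M^T$. Since $B_k\succeq\nu_k(\min_i\theta_i)^2I$, condition (4) is implied by the computable test

$$\|B_kd^k+\nabla\Psi(x^k)\|\le\tfrac12\alpha_k\sqrt{\nu_k}\,\big(\min_i\theta_i(x^k)\big)\,\|d^k\|_{B_k}.$$

The analysis uses the *decrement*

$$\delta_k:=\|\bar d^k\|_{B_k}=\max_{d\ne0}\frac{\nabla\Psi(x^k)^Td}{\|d\|_{B_k}}.$$

Condition (4) and the Cauchy-Schwarz inequality give

$$\|d^k\|_{B_k}\le\tfrac32\delta_k,\qquad-\tfrac32\delta_k^2\le\nabla\Psi(x^k)^Td^k\le-\tfrac12\delta_k^2.\tag{5}$$

In particular, the line search is well defined and $\Psi(x^k)$ is nonincreasing.

## 3 Convergence Properties

We begin with the linear algebra behind the global rate. Call $y\in\mathbb R^{2n}$ *coherent* if $y_jy_{j'}\ge0$ for all $j$. Call $g$ a *mirror* of $y$ if

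$$g\in\mathcal L\setminus\{0\}\qquad\text{and}\qquad g_j\ne0\ \Longrightarrow\ g_jy_{j'}>0.$$

We use Gordan's theorem in the following form: if a subspace meets the nonnegative orthant only at the origin, then its orthogonal complement contains a strictly positive vector. We also need the following observation.

(∗) *If $M$ is column sufficient, $(u,v)\in\mathcal L^\perp$, and every pair $(u_i,v_i)$ either vanishes or has a positive product, then $(u,v)=0$.*

Indeed, $u=Dv$ for a positive diagonal matrix $D$, so $(M+D)^Tv=0$. If $v\ne0$, then $(M+D)d=0$ for some $d\ne0$. The products $d_i(Md)_i=-D_{ii}d_i^2$ contradict column sufficiency.

**Lemma 3.1** *The matrix $M$ is column sufficient if and only if every nonzero coherent $y\in\mathcal L^\perp$ has a mirror.*

**Proof.** Let $M$ be column sufficient, and let $y\in\mathcal L^\perp$ be nonzero and coherent. Partition the positions into

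$$S:=\{j\mid y_j\ne0\},\qquad J:=\{j\mid y_j=0\ne y_{j'}\},\qquad K:=\{j\mid y_j=y_{j'}=0\},$$

and consider the subspace

$$\mathcal V:=\{g\in\mathcal L\mid g_S=0,\ \ g_j+g_{j'}=0\ \ \forall j\in K\}.$$

Every $g\in\mathcal V$ satisfies $g_jg_{j'}\le0$ for all $j$. Column sufficiency forces $g_K=0$, so $g$ is supported in $J$.

Suppose that $y$ has no mirror. Then no nonzero $g\in\mathcal V$ satisfies $g_jy_{j'}\ge0$ for all $j\in J$. By Gordan's theorem, there is $\tilde p\in\mathcal V^\perp$, supported in $J$, with $\tilde p_jy_{j'}>0$ for all $j\in J$. (Take $\tilde p=0$ if $J$ is empty.) Writing $e_j$ for the unit vectors, we have

$$\mathcal V^\perp=\mathcal L^\perp+\operatorname{span}\{e_j\mid j\in S\}+\operatorname{span}\{e_j+e_{j'}\mid j\in K\}.$$

Hence some $p\in\mathcal L^\perp$ satisfies $p_J=\tilde p_J$ and $p_j=p_{j'}$ for all $j\in K$. For small $t>0$, the vector $y+tp$ is nonzero, and each of its pairs vanishes or has a positive product. This contradicts (∗).

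Conversely, suppose that $M$ is not column sufficient. Among all $d$ whose products $d_i(Md)_i$ are nonpositive and not all zero, choose one with minimal support $E$. Let $D$ be the diagonal matrix with entries $D_{ii}:=-(Md)_i/d_i\ge0$ for $i\in E$. Then $M_{EE}+D$ is singular. Choose $v\ne0$, supported in $E$, with $(M_{EE}+D)^Tv_E=0$, and put $u:=-M^Tv$. Since $u_E=Dv_E$, the vector $y:=(u,v)\in\mathcal L^\perp$ is coherent.

Assume that $g=(h,Mh)$ is a mirror of $y$. Then $h$ is nonzero and supported in $E$. All terms of $y^Tg=0$ are nonnegative, so $u_ih_i=v_i(Mh)_i=0$ for all $i$.

If $i\in E$ and $(Mh)_i\ne0$, then $u_i\ne0$, hence $v_i\ne0$, which is impossible. Thus $(Mh)_E=0$. If $h_i\ne0$, then $v_i\ne0$ and $u_i=0$, hence $D_{ii}=0$ and $(Md)_i=0$. It follows that

$$(d-th)_i\,\big(M(d-th)\big)_i=d_i(Md)_i\qquad\forall i,\ \forall t\in\mathbb R.$$

A suitable $t$ makes the support of $d-th$ smaller than $E$, a contradiction. □

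We need a quantitative version of this property. Call $\gamma\in(0,1]$ *admissible* for $M$ if the following holds for every $y\in\mathcal L^\perp$ with $\|y\|_\infty=1$: if the vector $\bar y$, obtained by setting all entries with $|y_j|<\gamma$ to zero, is coherent, then $\bar y$ has a mirror.

An *elementary vector* of a subspace $W$ is a nonzero vector of $W$ with inclusion-minimal support. The *circuit imbalance* $\kappa(W)$ is the largest ratio between the moduli of two nonzero entries of an elementary vector, with $\kappa(\{0\}):=1$. A vector $p$ *conforms* to $y$ if $p_j\ne0$ implies $p_jy_j>0$. We put $\kappa:=\kappa(\mathcal L)$ and use three known facts, see [8, 19].

(E1) $\kappa(W)=\kappa(W^\perp)$.

(E2) Every $y\in W$ is a sum of at most $\dim W$ elementary vectors of $W$ that conform to $y$. Each summand $p$ then satisfies $|p_j|\le|y_j|$ for all $j$.

(E3) Let $M$ be an integer matrix whose subdeterminants have modulus at most $\Delta$, where $\Delta\ge1$. Then every elementary vector of $\mathcal L$ or $\mathcal L^\perp$ is a positive multiple of an integer vector with entries in $[-\Delta,\Delta]$. In particular, $\kappa\le\Delta$.

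**Lemma 3.2** *(a) If $M$ is column sufficient, then $\gamma=1/(n\kappa)$ is admissible.*

*(b) Let $M+M^T$ be positive semidefinite. Let $\mu$ be the smallest positive eigenvalue of $\frac12(M+M^T)$, with $\mu:=1$ if there is none. Let $\kappa_0$ be the circuit imbalance of $\mathcal N:=\{Zd\mid(M+M^T)d=0\}$. Then*

$$\gamma=\frac{\min\{1,\mu\}}{16\,n^3\kappa_0^2\max\{1,\|M\|\}^2}$$

*is admissible.*

**Proof.** Let $y=(u,v)\in\mathcal L^\perp$ with $\|y\|_\infty=1$, and let $\bar y$ be coherent.

(a) In a decomposition (E2) of $y$, some summand $p$ has $\|p\|_\infty\ge1/n$. By (E1), its nonzero entries have modulus at least $\gamma$. Thus $p$ conforms to $\bar y$ and is coherent. By Lemma 3.1, $p$ has a mirror, and this is also a mirror of $\bar y$.

(b) Coherence of $\bar y$ gives $u_iv_i\ge-\gamma$ for all $i$, so $v^TMv=-u^Tv\le n\gamma$. Let $d$ be the orthogonal projection of $v$ onto the kernel of $M+M^T$. Then $\|v-d\|^2\le n\gamma/\mu$ and $u-Md=-M^T(v-d)$. Therefore

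$$\|(v,u)-Zd\|_\infty\le\frac1{4n\kappa_0}.$$

In particular, $\|Zd\|_\infty\ge\frac34$. Applying (E2) in $\mathcal N$, we find a summand $g$ of $Zd$ whose nonzero entries have modulus at least $3/(4n\kappa_0)$. If $g_j\ne0$, then $y_{j'}=(v,u)_j$ has the sign of $g_j$ and modulus at least $1/(2n\kappa_0)\ge\gamma$. Hence $g$ is a mirror of $\bar y$. □

We next describe the norm in which the method works. Fix an iterate $x=x^k$, and drop the argument $x$ from $\rho,r_i,\theta_i,\ell$. Let $T=\operatorname{diag}(\tau_j)$ have entry $1$ at the position of the smaller member of the pair $(x_i,F_i(x))$, and entry $\theta_i$ at the position of the larger member. Ties are broken arbitrarily. Let $f\in\mathbb R^{2n}$ have the pairs $f_{[i]}:=\nabla\psi(x_i,F_i(x))$, so that $\nabla\Psi(x)=Z^Tf$. Finally, put

$$\eta:=\max_{g\in\mathcal L\setminus\{0\}}\frac{f^Tg}{\|Tg\|}=\min_{y\in\mathcal L^\perp}\|T^{-1}(f-y)\|.\tag{6}$$

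Both expressions equal the length of the orthogonal projection of $T^{-1}f$ onto $T\mathcal L$.

**Lemma 3.3** *Let $\rho\ge\varepsilon$ and $d\in\mathbb R^n$.*

*(a) $c\|TZd\|\le\|d\|_{B_k}\le C\|TZd\|$. Consequently, $c\eta\le\delta_k\le C\eta$.*

*(b) If $\|TZd\|\le\rho/4$, then $|\Psi(x+d)-\Psi(x)-\nabla\Psi(x)^Td|\le C\|TZd\|^2$.*

**Proof.** Both statements can be checked one pair at a time. By symmetry, let the pair be $(a,b)$ with $a\ge b$. Write $r,\theta$ for $r_i,\theta_i$, and let $\xi$ be the corresponding pair of $Zd$. Its contribution to $\|TZd\|^2$ is $\theta^2\xi_1^2+\xi_2^2$.

(a) Since $\nu_k=1$, its contribution to $\|d\|_{B_k}^2$ is

$$\lambda^2(p_i^T\xi)^2+(1-\lambda)^2(\tilde p_i^T\xi)^2+\theta^2\|\xi\|^2.$$

If $r=0$, then $\theta=1$, and the claim follows from the boundedness of $p_i$ and $\tilde p_i$. If $r>0$, then $|b|/r\le\min\{1,\rho/r\}\le2\theta$. Lemma 2.1(c) now gives the upper bound. It also gives $|\xi_2|\le4|p_i^T\xi|+C\theta|\xi_1|$, which implies the lower bound.

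(b) If $r\le3\rho$, then $\theta\ge\frac14$, and the Lipschitz continuity of $\nabla\psi$ suffices. Let $r>3\rho$. Then $|b|\le\rho<r/3$, so $a>0.94\,r$. Also $|\xi_1|\le(\rho+r)/4<r/3$ and $|\xi_2|\le\rho/4$. Every point $(\tilde a,\tilde b)=(a,b)+t\xi$ with $t\in[0,1]$ therefore satisfies

$$\tilde a>0.6\,r,\qquad|\tilde b|\le\tfrac54\rho<\tilde a,\qquad|\tilde b|/\tilde a\le3\theta.$$

The function $t\mapsto\psi((a,b)+t\xi)$ is continuously differentiable. Either it vanishes identically, or $\tilde b\ne0$ for all but at most one $t$. In the second case, Lemma 2.1(d) bounds the modulus of its second derivative by $C(\theta^2\xi_1^2+\xi_2^2)$. Integrating twice proves the claim. □

The main result now follows from the two descriptions of $\eta$ in (6).

**Theorem 3.4** *Let $M$ be column sufficient, let $\gamma$ be admissible for $M$, and let $q$ be arbitrary. At every iterate of Algorithm 2.2 with $\rho(x^k)\ge\varepsilon$, the following hold.*

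*(a) $\delta_k\ge c\,\gamma^2\rho(x^k)/\ell(x^k)^2$.*

*(b) $\displaystyle\Psi(x^{k+1})\le\Big(1-\frac{c\,\gamma^4}{n\,\ell(x^k)^4}\Big)\Psi(x^k)$.*

*In particular, (b) holds with the factor $1-c/\big(n^5\kappa^4\ell(x^k)^4\big)$.*

**Proof.** (a) Put $m_i:=\min\{x_i,F_i(x)\}$. By Lemma 2.1(b), both entries of $f_{[i]}$ have the sign of $m_i$, and

$$c|m_i|\le\|f_{[i]}\|_\infty\le C|m_i|.\tag{7}$$

The same lemma, together with $|m_i|\le\rho$ and $\varepsilon+r_i\le\rho+r_i=\rho/\theta_i$, shows that

$$|f_j|\ge c\,\frac{m_i^2}{\rho\,\ell^2}\,\tau_j\qquad\text{for both positions }j\text{ of pair }i.\tag{8}$$

This is the estimate for which the gap function was designed.

By Lemma 3.3(a), it suffices to bound $\eta$ from below. If $\eta\ge\frac14\gamma\|f\|_\infty$, the claim follows from (7). Otherwise, let $y$ attain the minimum in (6). Since $\tau_j\le1$ for all $j$,

$$\|f-y\|_\infty<\tfrac14\gamma\|f\|_\infty,\qquad\|y\|_\infty\ge\tfrac34\|f\|_\infty.$$

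Let $\bar y$ arise from $y$ by setting all entries with $|y_j|<\gamma\|y\|_\infty$ to zero. Whenever $\bar y_j\ne0$, the entry $f_j$ has the sign of $y_j$, and $|f_j|\ge\frac12\gamma\|f\|_\infty$. Since $f$ is coherent, so is $\bar y$. By admissibility, $\bar y$ has a mirror $g$.

Let $g_j\ne0$, with $j$ in pair $i$. Then $g_j$ has the sign of $\bar y_{j'}$, hence of $f_{j'}$, hence of $f_j$. Moreover, $|f_{j'}|\ge\frac12\gamma\|f\|_\infty$ and (7) give $|m_i|\ge c\gamma\rho$. No cancellation occurs in $f^Tg$, and (8) yields

$$f^Tg=\sum_j|f_j|\,|g_j|\ge c\,\frac{\gamma^2\rho}{\ell^2}\sum_j\tau_j|g_j|\ge c\,\frac{\gamma^2\rho}{\ell^2}\,\|Tg\|.$$

By (6), this proves (a).

(b) By (5) and Lemma 3.3(a), $\|TZd^k\|\le C\delta_k$. For $0<t\le c\rho/\delta_k$, Lemma 3.3(b) therefore gives

$$\Psi(x^k+td^k)\le\Psi(x^k)+t\nabla\Psi(x^k)^Td^k+Ct^2\delta_k^2.$$

By (5), the test in (S.3) holds if, in addition, $Ct\le(1-\sigma)/2$. Hence $t_k\ge c\min\{1,\rho/\delta_k\}$. Using (5), part (a), and $\gamma\le1\le\ell$, we obtain

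$$\Psi(x^k)-\Psi(x^{k+1})\ge c\min\{\delta_k^2,\rho\delta_k\}\ge c\,\frac{\gamma^4\rho^2}{\ell^4}.$$

Lemma 2.1(a) gives $\Psi(x^k)\le Cn\rho^2$, and (b) follows. The last assertion is Lemma 3.2(a). □

The algorithm does not use $\gamma$ or $\kappa$. The next result shows that the matrix class in Theorem 3.4 cannot be enlarged.

**Theorem 3.5** *Suppose that $M$ is not column sufficient, and fix the parameters in (S.0). For each small $\omega>0$, there are $q$ and $x^0$ such that, as $\omega\to0$,*

$$\rho(x^0)\ge\varepsilon,\qquad\ell(x^0)=O(\log(1/\omega)),\qquad\Psi(x^1)\ge\big(1-O(\omega^2)\big)\Psi(x^0).$$

*Thus no constants $c_M>0$ and $N$ make the factor $1-c_M\ell(x^k)^{-N}$ valid for all $q$ and all iterates with $\rho(x^k)\ge\varepsilon$.*

**Proof.** We first show that $\nabla\psi$ attains every value $(\zeta_1,\zeta_2)$ with $\zeta_1\zeta_2>0$. By symmetry, assume $|\zeta_1|\le|\zeta_2|$. Consider the points $(a,b)$ with $\operatorname{sign}b=\operatorname{sign}\zeta_2$ and $(|b|,a-b)\in[b_0,b_1]\times[0,s_1]$.

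By Lemma 2.1(b), for small $b_0>0$ and large $b_1$, the function $|\psi_b|-|\zeta_2|$ is negative at $|b|=b_0$ and positive at $|b|=b_1$, whatever the value of $a-b$. The function $|\psi_a/\psi_b|-|\zeta_1/\zeta_2|$ is nonnegative at $a=b$. It is negative at $a-b=s_1$ for large $s_1$, since $|\psi_a/\psi_b|\le C|b|/r$. By the Poincaré-Miranda theorem, the two functions have a common zero. There, $\nabla\psi=(\zeta_1,\zeta_2)$.

By Lemma 3.1, some nonzero coherent $y\in\mathcal L^\perp$ has no mirror. Apply Gordan's theorem, as in the proof of that lemma, to the subspace $\{g\in\mathcal L\mid g_j=0\text{ whenever }y_{j'}=0\}$. This gives $p\in\mathcal L^\perp$ with $p_jy_{j'}>0$ whenever $y_{j'}\ne0$. Put $y^\omega:=y+\omega p$. If $y_{[i]}\ne0$ and $\omega$ is small, then the entries of $y^\omega_{[i]}$ have the same sign, and their moduli are at least a fixed multiple of $\omega$.

For these $i$, choose $z_{[i]}$ with $\nabla\psi(z_{[i]})=y^\omega_{[i]}$. For all other $i$, put $z_{[i]}:=0$. Define $x^0$ and $q$ by $z(x^0)=z$. If $y$ is scaled up beforehand, (7) gives $\varepsilon\le\rho(x^0)=O(1)$. The upper bound for $|\psi_a|$ in Lemma 2.1(b) gives $r_i(x^0)=O(1/\omega)$, and hence the bound on $\ell(x^0)$.

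The vector $f-y^\omega$ vanishes on the pairs with $y_{[i]}\ne0$. On the other pairs, it equals $-\omega p$, and $\tau_j=1$. Hence $\eta\le\omega\|p\|$ by (6), so $\delta_0=O(\omega)$. For small $\omega$, (5) and Lemma 3.3 yield $\Psi(x^0)-\Psi(x^1)\le C\delta_0^2$. Since $\Psi(x^0)\ge c\varepsilon^2$, the claim follows. □

Finally, we check that the asymptotic properties proved in [15] carry over. For a solution $x^*$, let $I_+:=\{i\mid x_i^*>0\}$ and $I_0:=\{i\mid x_i^*=F_i(x^*)=0\}$. The solution is *R-regular* if $M_{I_+I_+}$ is nonsingular and $M_{I_0I_0}-M_{I_0I_+}M_{I_+I_+}^{-1}M_{I_+I_0}$ is a P-matrix. The proof below follows the standard pattern of [9, 15].

**Theorem 3.6** *Let $x^*$ be an accumulation point of an infinite sequence generated by Algorithm 2.2.*

*(a) The point $x^*$ is stationary for $\Psi$. If $M$ is column sufficient, it solves (1).*

*(b) If $x^*$ is an R-regular solution and $\alpha_k=O(\rho(x^k))$, then $t_k=1$ for all large $k$, and $x^k\to x^*$ Q-quadratically.*

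**Proof.** (a) Suppose that $\nabla\Psi(x^*)\ne0$. Then $\rho(x^*)>0$, so $B_k$ and $B_k^{-1}$ are uniformly bounded for $x^k$ near $x^*$. For these iterates, $d^k$ is bounded and $\delta_k$ is bounded away from zero. By (5) and the Lipschitz continuity of $\nabla\Psi$, so is $t_k$. Thus $\Psi$ decreases by a fixed amount infinitely often, which is impossible.

At a stationary point, $f\in\mathcal L^\perp$. If $M$ is column sufficient, Lemma 2.1(b) and (∗) give $f=0$, hence $\rho(x^*)=0$.

(b) Let $H\in\mathcal H(x^*)$ and $Hd=0$. The first $n$ rows give $(Md)_{I_+}=0$ and $d_i=0$ outside $I_+\cup I_0$. They also give $d_i(Md)_i\le0$ on $I_0$, since the elements of $\partial\phi(0,0)$ are nonpositive and nonzero. R-regularity implies $d=0$. By upper semicontinuity, the matrices $H^TH$ with $H\in\mathcal H(x)$ are uniformly positive definite for $x$ near $x^*$.

Let $h:=x^k-x^*$ be small. The functions $\phi$ and $\phi_G$ are compositions of smooth functions, norms and absolute values, so they are strongly semismooth [10]. Hence $\Phi(x^k)=H_kh+O(\|h\|^2)$, and $\Psi(x^k)$ has the exact order $\|h\|^2$. Since $\nu_k$ and $\alpha_k$ are $O(\|h\|)$, we obtain

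$$B_k(h+\bar d^k)=O(\|h\|^2),\qquad d^k-\bar d^k=O(\|h\|^2).$$

Thus $x^k+d^k-x^*=O(\|h\|^2)$. Consequently, $\Psi(x^k+d^k)=O(\|h\|^4)$ and $\nabla\Psi(x^k)^Td^k=-2\Psi(x^k)+O(\|h\|^3)$. Since $\sigma<\frac12$, the full step is accepted. Once an iterate is close enough to $x^*$, these estimates apply to all later iterates. □

## 4 Complexity Results

Theorem 3.4 gives an iteration bound whenever $\ell(x^k)$ is bounded. We enforce such a bound in Subsection 4.1 and treat integer data in Subsection 4.2. Subsection 4.3 gives examples, and Subsection 4.4 examines the earlier gap function.

### 4.1 A General Iteration Bound

The level sets of $\Psi$ need not be bounded. We therefore use the standard device of artificial upper bounds, see [16]. For $R>0$, consider the problem in the variables $(x,s)\in\mathbb R^{2n}$ with data

$$\hat M:=\begin{pmatrix}M&I\\-I&0\end{pmatrix},\qquad\hat q:=\begin{pmatrix}q\\R\mathbf 1\end{pmatrix},\tag{9}$$

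where $\mathbf 1$ is the vector of ones. Its pairs are $(x_i,F_i(x)+s_i)$ and $(s_i,R-x_i)$. A hat marks quantities that belong to this problem.

**Theorem 4.1** *Let $M$ be column sufficient, and let $\gamma$ be a constant from Lemma 3.2 that applies to $M$. Let $x^0$ be arbitrary, let $R>\max\{\|x^0\|_\infty,5\|\Phi(x^0)\|\}$, and put*

$$\Lambda:=\log\Big(\mathrm e+\frac{R+R\|M\|_\infty+\|q\|_\infty}\varepsilon\Big).$$

*Apply Algorithm 2.2 to (9), starting at $(x^0,0)$.*

*(a) An iterate $(x,s)$ with $\hat\rho(x,s)<\varepsilon$ is reached within $Cn\gamma^{-4}\Lambda^5$ iterations. In particular, $Cn^5\kappa^4\Lambda^5$ iterations suffice.*

*(b) If (1) has a solution $x^*$ with $\|x^*\|_\infty\le R/2$, and $R>6n\kappa\varepsilon$, then this iterate satisfies $\rho(x)\le3n\kappa\varepsilon$.*

**Proof.** We first check that $\hat M$ inherits the properties of $M$. Suppose that $d_i(Md+h)_i\le0$ and $-h_id_i\le0$ for all $i$. Then $d_i(Md)_i\le-d_ih_i\le0$. Column sufficiency of $M$ makes all these products zero, so $\hat M$ is column sufficient.

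The space $\hat{\mathcal L}$ consists of the vectors $(d,h,Md+h,-d)$. Consider an elementary one. If $h_i$ and $(Md+h)_i$ are both nonzero for some $i$, it is a multiple of $(0,e_i,e_i,0)$. Otherwise, its nonzero entries have the same moduli as those of $Zd$. In this case $Zd$ is elementary in $\mathcal L$. Indeed, a nonzero vector $Z\tilde d$ with smaller support would lift to a vector of $\hat{\mathcal L}$ with smaller support, by taking $\tilde h_i:=-(M\tilde d)_i$ where $h_i\ne0$, and $\tilde h_i:=0$ elsewhere. Hence $\hat\kappa\le\kappa$.

In the setting of Lemma 3.2(b), the same argument with $d$ restricted to the kernel of $M+M^T$ gives $\hat\kappa_0\le\kappa_0$. Also $\hat\mu=\mu$ and $\|\hat M\|\le\|M\|+1$. In either case, Lemma 3.2 provides an admissible constant $\hat\gamma\ge\gamma/32$.

(a) We have $\hat\Psi(x^0,0)=\Psi(x^0)<R^2/50$. Since $\hat\Psi$ does not increase, Lemma 2.1(a) gives $\hat\rho<R/2$ at every iterate. Thus $-R/2<x_i<3R/2$ and $s_i>-R/2$. If $s_i\ge R/2$, then $R-x_i<R/2$. This means $x_i>R/2$, which forces $F_i(x)+s_i<R/2$. In all cases,

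$$|s_i|\le R/2+|F_i(x)|.$$

Therefore $\hat\ell\le C\Lambda$ at every iterate. If $\hat\rho\ge\varepsilon$ at the iterates $0,\dots,k$, then Theorem 3.4 gives

$$c\varepsilon^2\le\hat\Psi(x^k,s^k)\le R^2\exp\Big(-\frac{c\,\gamma^4k}{n\Lambda^4}\Big).$$

This proves (a).

(b) The point $(x^*,0)$ solves (9). Put $g:=\hat z(x,s)-\hat z(x^*,0)\in\hat{\mathcal L}$. Since $\hat\rho(x,s)<\varepsilon$, no pair of $g$ has both entries above $\varepsilon$ or both entries below $-\varepsilon$.

Decompose $g$ by (E2), and let $\tilde g$ be the sum of those summands whose maximum norm exceeds $\kappa\varepsilon$. Then $\|g-\tilde g\|_\infty\le2n\kappa\varepsilon$. Moreover, $\tilde g$ conforms to $g$, and $|g_j|>\varepsilon$ on its support. Hence $\tilde g_j\tilde g_{j'}\le0$ for all $j$. By column sufficiency of $\hat M$, these products vanish. Every pair of $g$ therefore contains an entry of modulus at most $2n\kappa\varepsilon$.

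Apply this to the pair $(s_i,R-x_i)$. Either $|s_i|\le2n\kappa\varepsilon$, or $R-x_i\ge R/2-2n\kappa\varepsilon>\varepsilon$. In the second case, $|s_i|<\varepsilon$. Consequently, $\rho(x)\le\hat\rho(x,s)+\|s\|_\infty\le3n\kappa\varepsilon$. □

### 4.2 Problems with Integer Data

Let $M$ and $q$ be integer, and let $\Delta\ge1$ be any known upper bound on the moduli of the subdeterminants of $M$. Hadamard's bound is adequate, because only $\log\Delta$ enters the iteration count.

**Theorem 4.2** *Let $M$ be column sufficient, and let $\gamma$ be as in Theorem 4.1. Put*

$$\varepsilon:=\frac1{8n^2\Delta^2},\qquad R:=56\Delta(1+\|q\|_1),\qquad L:=\log\big(3n\Delta(1+\|q\|_1)\big).$$

*Applied to (9) and started at the origin, Algorithm 2.2 reaches a point $(x,s)$ with $\hat\rho(x,s)<\varepsilon$ within $Cn\gamma^{-4}L^5$ iterations, and in particular within $Cn^5\kappa^4L^5$ iterations. This point has the following properties.*

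*(a) Problem (1) is solvable if and only if $\rho(x)<1/(2n\Delta)$.*

*(b) In the solvable case, let $J$ contain the position of one smallest entry from each pair of $z(x)$. Then the linear system*

$$z(\tilde x)\ge0,\qquad z(\tilde x)_J=0\tag{10}$$

*is feasible, and each of its solutions $\tilde x$ solves (1).*

**Proof.** Lemma 2.1(a) gives $\|\Phi(0)\|\le11\|q\|$. Hence Theorem 4.1(a) applies, and $\Lambda\le CL$ because $\|M\|_\infty\le n\Delta$.

If (1) is solvable, choose a vertex $x^*$ of a complementary face that contains a solution. Cramer's rule gives $\|x^*\|_\infty\le\Delta\|q\|_1\le R/2$. Since $\kappa\le\Delta$, Theorem 4.1(b) yields $\rho(x)\le3n\Delta\varepsilon<1/(2n\Delta)$.

Conversely, let $\rho(x)<1/(2n\Delta)$, and suppose that (10) is infeasible. By Farkas' lemma, there is $y=(u,v)\in\mathcal L^\perp$ with

$$y_j\ge0\quad\forall j\notin J,\qquad v^Tq<0.\tag{11}$$

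By (E2) and (E3), we may take $y$ integer with $\|y\|_\infty\le\Delta$. Then $v^Tq\le-1$. On the other hand, $|z(x)_j|\le\rho(x)$ for $j\in J$, and $z(x)_j\ge-\rho(x)$ for all $j$. Hence

$$v^Tq=y^Tz(x)\ge-2n\Delta\rho(x)>-1,$$

a contradiction. So (10) is feasible. Its solutions solve (1), because $J$ meets every pair. □

The dependence of this iteration count on $q$ can be removed by preprocessing. Given a rational vector $q$ and a positive integer $N$, the algorithm of Frank and Tardos [12] finds, in polynomial time, an integer vector $\tilde q$ with $\|\tilde q\|_\infty\le2^{4n^3}N^{n(n+2)}$ and $\operatorname{sign}v^T\tilde q=\operatorname{sign}v^Tq$ for all integer $v$ with $\|v\|_1<N$. If $N>n\Delta$, criterion (11) shows that the same sets $J$ make (10) feasible for $q$ and for $\tilde q$. Applying Theorem 4.2 to $\tilde q$ gives an iteration bound that depends on $M$ alone.

### 4.3 Some Problem Classes

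Consider the program

$$\min\ \tfrac12\xi^TD\xi+p^T\xi\quad\text{s.t.}\quad A\xi\ge b,\ \ \xi\ge0,$$

with integer data, a totally unimodular matrix $A$, and a nonnegative diagonal matrix $D$. Its optimality conditions have the form (1) with

$$M=\begin{pmatrix}D&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}p\\-b\end{pmatrix}.$$

**Example 4.3 (Linear Programs)** If $D=0$, then $M$ is totally unimodular, and we can take $\kappa=\Delta=1$. Theorem 4.2 gives $O\big(n^5\log^5(3n(1+\|q\|_1))\big)$ iterations. Writing equations as two inequalities and adding capacities preserves total unimodularity. The bound therefore covers minimum-cost flow, transportation and assignment problems, however degenerate they are.

**Example 4.4 (Separable Quadratic Programs)** Let the entries of $D$ lie in $\{0,1,\dots,K\}$. Then $\mu\ge1$ and $\|M\|\le K+n$ in Lemma 3.2(b). The space $\mathcal N$ is obtained from the space $\mathcal L$ of Example 4.3 by requiring certain coordinates to vanish. Its elementary vectors are thus elementary in that space, and $\kappa_0=1$. The number of iterations is polynomial in $n$, $K$ and $\log(1+\|q\|_1)$, even if $M$ has exponentially large subdeterminants.

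**Example 4.5 (Infinite Handicap)** The totally unimodular matrix $M=\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)$ is column sufficient. It is not row sufficient, since $v=(-2,1)$ gives the products $v_i(M^Tv)_i=0,-1$. Its handicap is therefore infinite, as is that of any matrix containing it as a principal submatrix. Thus the class in Theorem 4.2 is not contained in the class treated by the polynomial bounds of [7, 16, 17].

### 4.4 The Role of the Gap Function

The optimality conditions of $\max\{\xi\mid0\le\xi\le2N\}$ have the data

$$M=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad q=\begin{pmatrix}-1\\2N\end{pmatrix}.$$

Let $\varepsilon\le\frac12$, and replace $\phi_G$ either by zero or by the function $a_+b_+$ of [14, 15]. At the points $x=(N,x_2)$, the pairs are $(N,x_2-1)$ and $(x_2,N)$. The derivative $\partial\Psi/\partial x_2$ is negative at $x_2=0$ and positive at $x_2=1$. Choose a zero in between. There, $\rho(x)\ge\frac12$ for $N\ge1$.

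The Fischer-Burmeister terms contribute $O(N^{-2})$ to $\partial\Psi/\partial x_1$. If the term $a_+b_+$ is present, then $\partial\Psi/\partial x_2=0$ forces $x_2N^2=O(1)$, so its contribution is $O(x_2^2N)=O(N^{-3})$. Hence $\|\nabla\Psi(x)\|=O(N^{-2})$. Since $\theta_i\ge c/N$, the decrement is $O(1/N)$. Theorem 3.4(a) thus fails for both earlier merit functions, whereas the function (2) guarantees a decrement of order at least $1/\log^2N$ for fixed $\varepsilon$.

The same problem is hard for Algorithm 2.1 of [15] as stated there. At $x^0=0$, its merit function has the value $2\lambda^2$. Its descent test and Armijo rule then bound the length of every step independently of $N$, for any choice of the Levenberg-Marquardt parameters. Since $\rho(x)<\frac12$ requires $x_1>2N-\frac12$, reaching this accuracy takes $\Omega(N)$ iterations, which is exponential in the input length. This argument does not cover the implementation in [15], which omits the descent test.

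## 5 Conclusions

With a logarithmic gap function and relative damping, the least squares approach of Kanzow and Petra has a global rate, down to a prescribed tolerance, that depends only logarithmically on everything except the matrix. This holds exactly for column sufficient matrices. With artificial upper bounds, it gives polynomial iteration bounds for integer problems in that class whose circuit imbalance is polynomially bounded.

We have not optimized the exponents, analyzed rounding errors or tested the method numerically. For general rational matrices, $\kappa$ can be exponentially large, so the results do not give a polynomial algorithm for all column sufficient problems. Finally, the proof of Theorem 3.4(a) uses only $F(x)$ and its Jacobian at a single point. An extension of the rate to nonlinear problems therefore needs a substitute for Lemma 3.3(b), together with one admissible constant for all Jacobians.

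## References

[1] B. Chen, X. Chen, and C. Kanzow (2000). A penalized Fischer-Burmeister NCP-function. *Math. Program.*, 88, 211–216.

[2] R. Cole, C. Hertrich, Y. Tao, and L.A. Végh (2024). A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.

[3] R.W. Cottle, J.-S. Pang, and V. Venkateswaran (1989). Sufficient matrices and the linear complementarity problem. *Linear Algebra Appl.*, 114/115, 231–249.

[4] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang (2026). Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming. arXiv:2604.04376.

[5] T. De Luca, F. Facchinei, and C. Kanzow (1996). A semismooth equation approach to the solution of nonlinear complementarity problems. *Math. Program.*, 75, 407–439.

[6] I.I. Dikin (1967). Iterative solution of problems of linear and quadratic programming. *Soviet Math. Dokl.*, 8, 674–675.

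[7] M. E.-Nagy and L.A. Végh (2026). Handicap reduction for linear complementarity problems. arXiv:2605.10701.

[8] F. Ekbatani, B. Natura, and L.A. Végh (2021). Circuit imbalance measures and linear programming. arXiv:2108.03616.

[9] F. Facchinei and C. Kanzow (1997). A nonsmooth inexact Newton method for the solution of large-scale nonlinear complementarity problems. *Math. Program.*, 76, 493–512.

[10] F. Facchinei and J.-S. Pang (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems, Volumes I and II.* Springer, New York.

[11] A. Fischer (1992). A special Newton-type optimization method. *Optimization*, 24, 269–284.

[12] A. Frank and É. Tardos (1987). An application of simultaneous diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 49–65.

[13] O. Hinder (2024). Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. *Oper. Res. Letters*, 57.

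[14] C. Kanzow and S. Petra (2004). On a semismooth least squares formulation of complementarity problems with gap reduction. *Optim. Methods Softw.*, 19, 507–525.

[15] C. Kanzow and S. Petra (2004). An inexact semismooth least squares method for large-scale complementarity problems. Preprint 257, Institute of Applied Mathematics and Statistics, University of Würzburg.

[16] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise (1991). *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Computer Science 538, Springer, Berlin.

[17] H. Ma, L.A. Végh, and A. Vladu (2026). Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

[18] C.C. Paige and M.A. Saunders (1982). LSQR: An algorithm for sparse linear equations and sparse least squares. *ACM Trans. Math. Softw.*, 8, 43–71.

[19] R.T. Rockafellar (1969). The elementary vectors of a subspace of $R^N$. In: R.C. Bose and T.A. Dowling (Eds.), *Combinatorial Mathematics and Its Applications*, 104–127, University of North Carolina Press, Chapel Hill.

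[20] É. Tardos (1986). A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.*, 34, 250–256.

[21] P. Tseng (1996). Growth behavior of a class of merit functions for the nonlinear complementarity problem. *J. Optim. Theory Appl.*, 89, 17–37.

[22] K. Ueda and N. Yamashita (2012). Global complexity bound analysis of the Levenberg-Marquardt method for nonsmooth equations and its application to the nonlinear complementarity problem. *J. Optim. Theory Appl.*, 152, 450–467.

[23] H. Väliaho (1996). $P_*$-matrices are just sufficient. *Linear Algebra Appl.*, 239, 103–108.

[24] S.A. Vavasis and Y. Ye (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74, 79–120.
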